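# A Short Proof That Minimum-Energy Multiflow Transmission Under a Delay Constraint Is Inapproximable

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the delivery of several messages through a cooperative wireless network, by a common deadline and with minimum total energy. The model allows arbitrary channel gains in $[0,1]$ and has no cap on transmit power. Baghaie, Hochbaum and Krishnamachari derive the $o(n^{1/7-\epsilon})$ inapproximability of this problem on $n$ nodes from a PCP-based theorem on the chromatic number. We give a short proof that needs only the NP-completeness of 3-coloring triangle-free graphs. It also gives more: unless P = NP, no polynomial-time algorithm achieves even the factor $2^n$. This holds for every fixed positive noise level and decoding threshold, on feasible instances with symmetric gains and three time slots.

## I. Introduction

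A wireless transmission is heard by many nodes. Some of them can use it to help forward the message, while others experience it as interference. When several flows share a network and a deadline, routes, time slots and powers must therefore be chosen together. The problem of doing so with minimum total energy is called MCUE, for multiflow cooperative unicast with energy accumulation. It was formulated by Baghaie, Hochbaum and Krishnamachari [1], whose main theorem is that MCUE is $o(n^{1/7-\epsilon})$ inapproximable for every $\epsilon>0$.

The argument in [1] goes through a one-hop problem whose objective is delay. It identifies the minimum delay with a chromatic number and invokes the hardness of approximating that number [2], which rests on probabilistically checkable proofs (PCPs). It then carries the conclusion over to MCUE, where the objective is energy and relays are allowed. The coloring route also gives $n^{1-\epsilon}$ hardness for schedule length [3, Thm. 7.1], again through PCPs. Plain 3-coloring has been used to show that deciding whether deadlines can be met at all is NP-hard in a conflict-graph model [4, Thm. 5]. A feasibility result of that kind gives no gap between the energies of feasible instances.

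The contribution of this paper is a direct proof for the energy objective, without PCPs or any earlier inapproximability result. We keep from [1] the idea of one source-destination pair per vertex and one time slot per color. The key change is that each edge causes interference in *one direction only*, from the lower-numbered flow to the higher-numbered one. Adjacent flows can then always share a slot, but doing so multiplies the required power by a factor of our choice. Replacing a prohibition by a large penalty is the classical device of Sahni and Gonzalez [5]. Setting powers one at a time, each large enough to overcome its predecessors, appears in Kesselheim [6].

Section II states the model, Section III gives the proof, and Section IV concludes.

## II. Problem Formulation

We use the model of [1]. An instance has $n$ nodes, channel gains $h_{ij}\in[0,1]$, source-destination pairs $(s_k,d_k)$ for $k=1,\dots,r$, and a deadline $T$. The noise $N$ and the decoding threshold $\theta$ are positive. All data are rational numbers written in binary.

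Let $p^k_{jt}\ge 0$ be the power with which node $j$ sends message $k$ in slot $t\in\{1,\dots,T\}$. Node $i$ can decode message $k$ in slot $t$ when

$$
\sum_j h_{ji}\,p^k_{jt}\;\ge\;\theta\Big(N+\sum_{q\ne k}\sum_j h_{ji}\,p^q_{jt}\Big). \tag{1}
$$

A *schedule* specifies transmissions and decodings that obey (1) and the following rules.

1. Initially only $s_k$ holds message $k$. Another node may send it only after decoding it in an earlier slot.
2. In each slot, a node sends one message, decodes one message, or is idle.
3. Each $d_k$ decodes message $k$ by the end of slot $T$.

An instance is *feasible* if it has a schedule. MCUE asks for a schedule of minimum energy $\sum_{j,t,k}p^k_{jt}$, and we write OPT for this minimum.¹

Two nodes with positive gain between them are called *neighbors*, and we say that they are joined by a *link*. Since $\theta N>0$, a node can decode a message only if a neighbor is sending it. Hence a message advances by at most one link per slot.

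## III. Inapproximability Results

We reduce from the following NP-complete problem [7]: given a triangle-free graph, decide whether it is 3-colorable.²

Let $G=(V,E)$ be triangle-free, with $V=\{1,\dots,r\}$, and let $K\ge\theta$. Form a network with a source $s_v$ and a destination $d_v$ for each vertex $v$, so that $n=2r$. Set $T=3$ and place these symmetric links:

- $s_vd_v$, with gain $\theta/K$, for each vertex $v$;
- $s_ud_v$, with gain $1$, for each edge $uv\in E$ with $u<v$.

All other gains are zero. We first check that relaying cannot help in this network.

**Lemma III.1.** *OPT is the minimum of $\sum_v p_v$ over all maps $c:V\to\{1,2,3\}$ and powers $p_v\ge0$ such that*

$$
p_v\;\ge\;K\Big(N+\sum_{\substack{u<v,\ uv\in E\\ c(u)=c(v)}}p_u\Big)\qquad\text{for all } v\in V. \tag{2}
$$

*Proof.* Given such $c$ and $p$, let each $s_v$ send its message once, in slot $c(v)$ with power $p_v$. This is a schedule, because (2) is condition (1) at $d_v$ multiplied by $K/\theta$.

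Conversely, take any schedule. Let $c(v)$ be the first slot in which $d_v$ decodes message $v$, and let $p_v$ be the power with which $s_v$ sends message $v$ in that slot. Then $\sum_v p_v$ is at most the energy of the schedule.

The other neighbors of $d_v$ are the sources $s_u$ with $u<v$ and $uv\in E$. Suppose one of them sends message $v$ in slot $c(v)$. No two sources are neighbors, so the message traveled along a path $s_v\to d_w\to s_u$ in slots 1 and 2, and $c(v)=3$. Since $d_w$ decoded it in slot 1, we have $w\ne v$. The two links of the path then give $u<v<w$ and $vw,uw\in E$. Thus $uvw$ is a triangle, a contradiction.

So in slot $c(v)$ the signal at $d_v$ is exactly $(\theta/K)p_v$, while the interference includes every term of the sum in (2). Hence (1) implies (2). ∎

**Theorem III.1.** *Fix rational $\theta,N>0$, and let $\rho(n)$ be any positive integer-valued function computable in time polynomial in $n$. It is NP-hard to approximate MCUE within the factor $\rho(n)$, even on feasible instances with symmetric gains and $T=3$. In particular, unless P = NP, MCUE is $o(n^{1/7-\epsilon})$ inapproximable for every $\epsilon>0$.*

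*Proof.* Build the network above, in polynomial time, with $K=\lceil\theta\rceil\, r\,\rho(2r)$. We apply Lemma III.1 three times.

- *The instance is feasible.* Take $c\equiv1$, and define $p_1,p_2,\dots,p_r$ in turn by equality in (2).
- *If $G$ is 3-colorable, then $\mathrm{OPT}\le rKN$.* Take a proper coloring $c$ and set every $p_v=KN$.
- *Otherwise $\mathrm{OPT}>K^2N$.* For every $c$, some edge $uv$ with $u<v$ has $c(u)=c(v)$. Then (2) gives $p_u\ge KN$ and $p_v>Kp_u\ge K^2N$.

Since $\rho(n)\cdot rKN\le K^2N$, a $\rho(n)$-approximation returns energy at most $K^2N$ exactly when $G$ is 3-colorable. The last assertion follows by taking $\rho(n)=n$. ∎

Note that $\rho(n)=2^n$ is allowed. For polynomial factors, including the one in [1], $K$ is polynomially bounded, so the hardness does not depend on exponentially small gains. If the reduction may choose the threshold, as it does in [1], the same proof with $\theta=K=r\rho(2r)$ uses only the gains $0$ and $1$.

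Like the main theorem of [1], Theorem III.1 is about MCUE. The auxiliary lemma of [1] on one-hop delay concerns a different objective, and is neither used nor reproved here.

## IV. Conclusion

We showed that, with arbitrary gains and uncapped powers, MCUE is NP-hard to approximate within any factor computable in time polynomial in $n$, even on feasible three-slot instances with symmetric gains. This contains the $o(n^{1/7-\epsilon})$ bound of [1]. Once interference is directed along an ordering of the flows, the single inequality (2) gives both feasibility and the energy gap.

## Notes

¹ The integer program in [1] encodes these rules with a large constant $M$, which is not meant to limit power. The schedules constructed in the proof of Theorem III.1 use powers at most $KN(K+1)^{r-1}$, so an $M$ with polynomially many bits suffices. We allow transmission in slot 1, as in [1, Sec. III]. If that slot is reserved for initialization, shift every slot by one.

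² For completeness, here is the standard derivation from ordinary 3-coloring, by a Hajós-type edge replacement. The Grötzsch graph is triangle-free and not 3-colorable, and deleting any edge $ab$ leaves a 3-colorable graph $H$. Every 3-coloring of $H$ therefore gives $a$ and $b$ the same color. Replace each edge $uv$ of a given graph by a fresh copy of $H$, identifying $a$ with $u$ and joining $b$ to $v$. The result is triangle-free, and it is 3-colorable exactly when the given graph is.
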